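# Sampling Sparse Signals Beyond One Period: An Asymptotic Half-Nyquist Law for Recurrent Modulated Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Strang-Fix kernel of order $P$ at $L+1$ equispaced frequencies provides $N=(L+1)(P+1)$ modulated moments of a stream of Diracs. For $P\ge1$ these moments are not periodic in the locations. We ask how long a window can be if the moments are to determine every stream of $N/2$ Diracs inside it. For fixed $P\geq 1$ and $L\to\infty$, we prove that this length tends to $(P+1)/2$ periods, which is half of the Nyquist window. The same limit holds for every fixed periodic pattern of frequencies and orders, with one exception: equispaced frequencies of order zero, for which Prony's method attains the whole Nyquist window. Any fixed periodic departure from that case, however small, therefore halves the unambiguous range in the limit. The results concern noiseless uniqueness from the moments at the minimal number of measurements.**

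***Index Terms*—Finite rate of innovation, Strang-Fix conditions, recurrent nonuniform sampling, critical length.**

## I. Introduction

A STREAM of $K$ Diracs is determined by $2K$ consecutive Fourier coefficients or by $2K$ temporal moments [1], [2]. Béjar Haro and Vetterli [3] combined the two kinds of data by using kernels that reproduce $t^pe^{j\omega_kt}$ for several orders and frequencies. Their general recovery theorems assume a rank condition on the unknown locations. Their frequency-domain method also restricts the locations, because equispaced exponentials cannot distinguish two points one period apart.

The factors $t^p$ do distinguish such points, so raising the order may buy range as well as additional Diracs. We ask how much range it buys when all $N$ moments are already needed for $N/2$ Diracs. Classical sampling theory suggests an answer. With $q$ measurements per frequency interval of length $\Omega$, infinitely many measurements determine a finite-energy signal on a window of length $2\pi q/\Omega$. This holds whether they are equispaced samples, bunched samples, or derivatives [4]–[6]. We call this length the *Nyquist window*. We show that for sparse signals at the minimal number of measurements, the answer is asymptotically half of it, except in Prony's case.

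For real function spaces, the quantity in question is the *critical length* of [7]. Few exact values are known, and it is usually computed numerically [8]. Three existing tools give lower bounds here. For equispaced frequencies of a common order, the factorization of disconjugate differential operators [9] gives one period, whatever the order. The Pólya–Szegő bound on zeros of exponential sums [10] covers longer windows, but requires about $4K$ moments at half of the Nyquist window. Novak's nonvanishing theorem for the Harish-Chandra–Itzykson–Zuber integral [11, Th. 1.2] applies to $2K$ moments, and asymptotically yields an unspecified fraction of the Nyquist window smaller than $5\%$. Related uniqueness questions for nonuniform samples and sensor arrays appear in [12], [13]. We know of no earlier determination of the sharp constant.

Our main results are:

- For every fixed recurrent pattern, repeated sufficiently often, $2K$ moments determine $K$ Diracs on any fixed window shorter than half of the Nyquist window.
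- Unless the pattern is Prony's, this fails on every fixed longer window, again for sufficiently many repetitions.
- For equispaced frequencies with $P-K\ge1$ fixed, we obtain an asymptotically sharp window on which the rank condition of [3, Th. 1] holds automatically.

The contour argument is in the spirit of steepest descent for Riemann–Hilbert problems [14]. A compactness argument replaces the Meijer G-function approximations used in related problems [15]. The converse uses a perturbation of size $(\log N)/N$, as in the analysis of spectral outposts of random matrices [16].

## II. On Modulated Moments

### A. Recurrent Patterns

Take the sampling interval as the unit of time. A stream $x(t)=\sum_{i=0}^{K-1}a_i\delta(t-t_i)$, with $a_i\in\mathbb C$ and distinct real $t_i$, has the modulated moments

$$\tau_p(\omega)=\sum_{i=0}^{K-1}a_i\,t_i^p\,e^{-j\omega t_i}.\tag{1}$$

If a kernel of finite support satisfies the Strang-Fix conditions of order $P$ at $\omega$, then $\tau_0(\omega),\dots,\tau_P(\omega)$ can be computed from the samples [3, Sec. IV].

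*Definition 1: (Recurrent pattern)* A pattern consists of a step $\Omega>0$ and offsets $\beta_0\le\dots\le\beta_{q-1}<\beta_0+\Omega$. For each $L\geq0$ it generates the list of $N=q(L+1)$ frequencies $\beta_r+k\Omega$, $0\le k\le L$. At a frequency listed $P+1$ times we measure the moments of orders $0,\dots,P$. The Nyquist window is $\ell_{\rm Nyq}=2\pi q/\Omega$. The pattern is *arithmetic* if $\beta_r=\beta_0+r\Omega/q$ for all $r$.

Equispaced frequencies of common order $P$ correspond to $q=P+1$ equal offsets. One period is then $2\pi/\Omega$, and the pattern is arithmetic only for $P=0$.

### B. The Critical Window

Let $\mathcal E_N$ be the complex span of the $N$ functions $t^pe^{j\omega t}$ associated with the measured moments. This space is translation invariant.

*Definition 2: (Critical window)* The critical window $\ell_N$ is the supremum of the lengths $\ell$ such that no nonzero $f\in\mathcal E_N$ has $N$ distinct zeros in a closed interval of length $\ell$.

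*Lemma 1: (Uniqueness)* Consider streams of at most $K$ Diracs in a given closed interval of length $\ell>0$. The moments distinguish all of them if $2K\le N$ and $\ell<\ell_N$. They do not if $2K>N$, or if $2K=N$ and $\ell>\ell_N$.

*Proof:* Differences of two such streams are exactly the streams of at most $2K$ Diracs. Uniqueness therefore means that any $2K$ distinct locations give independent moment vectors. This is impossible for $2K>N$. For $N$ locations, dependence is equivalent to the existence of a nonzero $f\in\mathcal E_N$ vanishing at all of them. ■

For an arithmetic pattern and $N\geq2$, the Vandermonde determinant gives $\ell_N=\ell_{\rm Nyq}$.

### C. A Difference Equation

Rescaling time or shifting all frequencies leaves $\ell_N/\ell_{\rm Nyq}$ unchanged. Thus "fixed pattern" only means that $q$ and the ratios $(\beta_r-\beta_0)/\Omega$ are fixed. In all proofs we take $q\ge2$ and normalize

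$$\Omega=q,\qquad \sum_r\beta_r=\frac{q(q-1)}2,\qquad h=\frac{2\pi}q,\qquad \ell_{\rm Nyq}=2\pi.\tag{2}$$

Then

$$C(z)=\prod_{r=0}^{q-1}(z-e^{j\beta_rh})=z^q-1+\sum_{l=1}^{q-1}c_lz^l,$$

and every $f\in\mathcal E_N$ satisfies

$$f(t+2\pi)-f(t)+\sum_{l=1}^{q-1}c_lf(t+lh)=0,\qquad t\in\mathbb C.\tag{3}$$

The pattern is arithmetic exactly when all the $c_l$ vanish.

Let $e_0,\dots,e_{q-1}$ be the functions $t^pe^{j\omega t}$ obtained for $L=0$. The elements of $\mathcal E_N$ are

$$f(t)=\sum_{r=0}^{q-1}e_r(t)F_r(e^{jqt}),\tag{4}$$

with polynomials $F_r$ of degree at most $L$. Allowing entire $F_r$ defines a space $\mathcal E_\infty$. It is closed under differentiation, and its elements satisfy (3). With $\boldsymbol E(t)=[e_r(t+lh)]_{l,r=0}^{q-1}$ we have

$$[f(t+lh)]_l=\boldsymbol E(t)\,[F_r(e^{jqt})]_r,\qquad \det\boldsymbol E(t)=e^{jq(q-1)t/2}\det\boldsymbol E(0)\ne0.\tag{5}$$

Indeed, $\boldsymbol E(0)$ is a confluent Vandermonde matrix, and translation by $t$ acts on the span of the $e_r$ with determinant $e^{jt\sum\beta_r}$.

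We will also use the reflection

$$f(t)\longmapsto e^{j(N-1)t}\,\overline{f(\bar t)}.\tag{6}$$

It replaces the offsets by $q-1-\beta_r$, which again satisfy (2). Put $\tilde c_l=c_le^{-jlh/2}$. Since the roots of $C$ are unimodular and $C(0)=-1$, we have $\tilde c_{q-l}=\overline{\tilde c_l}$.

If all the $\tilde c_l$ are real, then (6) preserves $\mathcal E_N$. To see this, note that $C(e^{-jh/2}z)$ is then a real polynomial, so the multiset $\{\beta_r\}+q\mathbb Z$ is invariant under $\beta\mapsto q-1-\beta$. The offsets and their reflections are two runs of $q$ consecutive terms of this multiset. They have the same sum, so they coincide.

## III. Dividing by the Annihilating Filter

Given distinct real nodes $t_1,\dots,t_{N-1}$, let

$$H_N(t)=\prod_{k=1}^{N-1}\big(1-e^{j(t-t_k)}\big),\qquad R_l(t)=c_l\,\frac{H_N(t+lh)}{H_N(t)},\quad 0<l<q.$$

The function $H_N$ is the frequency response of the annihilating filter of the nodes. If $f_N\in\mathcal E_N$ vanishes at the nodes, then by (3) the quotient $g_N=f_N/H_N$ satisfies

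$$g_N(t+2\pi)-g_N(t)=-\sum_lR_l(t)\,g_N(t+lh).\tag{7}$$

For an arithmetic pattern $g_N$ is constant. In general we look for a curve in the complex plane along which the $R_l$ are small, so that $g_N$ is nearly periodic.

Throughout, $t=\xi+j\eta$. In estimates, $C$ and $c$ denote positive constants independent of $N$. We often use

$$|1-e^{j(t-\theta)}|^2=2e^{-\eta}\big(\cosh\eta-\cos(\xi-\theta)\big),\qquad\theta\in\mathbb R.\tag{8}$$

### A. A Vanishing Lemma

The $R_l$ cease to be small at height $|\eta|\approx\log N$. The following lemma controls that region.

*Lemma 2: (Vanishing)* Let $\mu>0$ and $d(\xi)=\min(1,\xi,2\pi-\xi)$. If $\phi\in\mathcal E_\infty$ satisfies

$$|\phi(t)|\le \frac{Ce^{\eta}}{d(\xi)}\,\big|\exp(\mu e^{jt})\big|\qquad(0<\xi<2\pi,\ \eta\le-1),$$

then $\phi\equiv0$.

*Proof:* Suppose not. By (3), the translates $\phi(\cdot+lh)$, $l\ge0$, span a space of dimension $n$ with $1\le n\le q$, and the first $n$ of them form a basis. Let $W\not\equiv0$ be their Wronskian.

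Translation by $h$ acts on this space, and its eigenvalues are among the $e^{j\beta_rh}$. Hence $W(t+h)/W(t)$ is a unimodular constant. Also, $W$ grows at most exponentially as $\eta\to+\infty$ with $\xi$ bounded. It follows that

$$W(t)=e^{j\sigma t}\,\Psi(e^{jqt})$$

for some real $\sigma$ and entire $\Psi$. If $n=q$, applying (5) to $\phi,\dots,\phi^{(q-1)}$ shows that we may take $\sigma=q(q-1)/2$.

Let $I(\eta)$ be the mean of the $h$-periodic function $\xi\mapsto\log|W(\xi+j\eta)|$. Jensen's formula for $\Psi$ gives

$$I(\eta)\ge\sigma|\eta|-C,\qquad\eta\le-2.\tag{9}$$

Next apply Cauchy's estimates to $\phi(t)\exp(-\mu e^{jt})$ on discs of radius $d(\xi)/2$. For $\eta\le-2$ and $0\le k<n$ they give

$$|\phi^{(k)}(t)|\le C\,d(\xi)^{-n}\,e^{(k-1)|\eta|}\exp\big(\mu e^{|\eta|}\cos\xi\big).$$

Insert these bounds in the determinant $W$ and take logarithms. Average over the interval of length $h$ whose first $n$ translates tile $(\pi-nh/2,\pi+nh/2)$. Since $\log d$ is integrable,

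$$I(\eta)\le C+\frac{n(n-3)}2|\eta|-\frac{2\mu}h\sin\Big(\frac{\pi n}q\Big)e^{|\eta|}.$$

As $\eta\to-\infty$ this contradicts (9). For $n<q$ the last term dominates, and for $n=q$ we have $n(n-3)/2<\sigma$. ■

### B. The Limit of the Quotient

Let $\Gamma=\{\gamma(\eta)+j\eta:\eta\in\mathbb R\}$ be a piecewise smooth curve, oriented upward, with $\gamma$ continuous and even. Let $S$ be the open strip between $\Gamma$ and $\Gamma+2\pi$. We consider a sequence of node sets, with $N\to\infty$, under three assumptions:

- **(A1)** The nodes lie in a fixed compact subinterval of $S\cap\mathbb R$.
- **(A2)** $\gamma(\eta)=\gamma_\infty$ for large $|\eta|$, and $N^{-1}\sum_ke^{j(\gamma_\infty-t_k)}\to-\mu$ for some $\mu>0$.
- **(A3)** For each $l$, the measures $(2\pi j)^{-1}R_l(s)\,ds$ have uniformly bounded variation on each bounded arc of $\Gamma$. They converge, against continuous functions of compact support, to a finitely supported measure $\nu_l$.

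Write $\kappa(u)=\frac12\cot(u/2)$.

*Lemma 3: (Limit)* Assume (A1)–(A3), and let the nonzero functions $f_N\in\mathcal E_N$ vanish at the nodes. After rescaling the $f_N$ and passing to a subsequence, $g_N$ converges locally uniformly in $S$ to a function $g\not\equiv0$. For some constant $A$,

$$g(t)=A+\sum_l\int_\Gamma g(s+lh)\,\kappa(t-s)\,d\nu_l(s).\tag{10}$$

*Proof:* Translate so that $\gamma_\infty=0$, and put $Y=\log N$.

*Step 1: The ends of the curve.* For $\eta\ge1$, expanding the logarithm gives $\log H_N(t)=Ne^{jt}\big(\mu+o(1)+O(e^{-\eta})\big)$. Hence

$$H_N(t+jY)\to\exp(\mu e^{jt})\quad\text{locally uniformly in }\mathbb C.\tag{11}$$

Moreover, $\cos lh<1$, and $|R_l(\bar t)|=|R_l(t)|$ by (8). So there is a fixed $\eta_0$, beyond which $\Gamma$ is vertical, such that for large $N$

$$|R_l(j\eta)|\le C\exp(-ce^{Y-|\eta|})\le Ce^{|\eta|-Y},\qquad\eta_0\le|\eta|\le Y.\tag{12}$$

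*Step 2: A bound in the strip.* By (A1), $g_N$ is analytic on the closure of $S$. Let $S_Y=S\cap\{|\eta|<Y\}$. Let $\Sigma_N$ consist of the two horizontal sides of $S_Y$ and the parts of the curves $\Gamma+lh$, $0<l<q$, between them. Scale $f_N$ so that

$$\max_{\Sigma_N}\,|g_N(t)|\,e^{-|\eta|/2}=1.\tag{13}$$

Put $t_*=\gamma(0)+h$ and

$$k(t,s)=\kappa(t-s)-\kappa(t_*-s)=\frac{\sin\frac{t_*-t}2}{2\sin\frac{t-s}2\,\sin\frac{t_*-s}2}.$$

For $t\in S_Y$, the residue theorem and (7) give

$$g_N(t)-g_N(t_*)=\frac1{2\pi j}\sum_l\int_{\Gamma_Y}R_l(s)g_N(s+lh)k(t,s)\,ds-\frac1{2\pi j}\int_{\rm hor}g_N(s)k(t,s)\,ds.\tag{14}$$

Here $\Gamma_Y=\Gamma\cap\{|\eta|\le Y\}$, and the last integral runs over the horizontal sides, oriented as the boundary of $S_Y$.

Let $d_N(t)=\min(1,\operatorname{dist}(t,\partial S_Y))$. For $s\in\partial S_Y$, the product formula for $k$ yields

$$|k(t,s)|\le C\min\big(1,e^{|\eta|-|\operatorname{Im}s|}\big)/d_N(t).$$

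By (A3) and (13), the part of $\Gamma_Y$ with $|\operatorname{Im}s|\le\eta_0$ contributes at most $C/d_N(t)$ to (14). By (12) and (13), the rest of $\Gamma_Y$ and the horizontal sides contribute at most $Ce^{|\eta|-Y/2}/d_N(t)$. Therefore

$$|g_N(t)|\le C\big(1+e^{|\eta|-Y/2}\big)/d_N(t),\qquad t\in S_Y.\tag{15}$$

*Step 3: The horizontal sides.* Let $\phi_N(t)=e^{-Y/2}f_N(t+jY)$, which belongs to $\mathcal E_N$. Fix $\eta\le-1$. For large $N$ and $0<\xi<2\pi$, (15) gives

$$|\phi_N(t)|\le C(e^{-Y/2}+e^\eta)\,|H_N(t+jY)|/d(\xi),\tag{16}$$

with $C$ independent of $\eta$.

Let $F_{r,N}$ represent $\phi_N$ as in (4). By (5), (11) and (16), the polynomials $(z-e^{q|\eta|})F_{r,N}(z)$ are bounded on $|z|=e^{q|\eta|}$ uniformly in $N$, and hence also inside this circle. Since $\eta$ is arbitrary, the $F_{r,N}$ are locally bounded in $\mathbb C$. Every subsequence of $\phi_N$ thus has a further subsequence converging locally uniformly to some $\phi\in\mathcal E_\infty$. By (11), (16) and Lemma 2, $\phi=0$.

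It follows that $e^{-Y/2}g_N(t+jY)\to0$ locally uniformly in $\mathbb C$. The reflection (6) keeps the nodes and replaces $|g_N(t)|$ by $|g_N(\bar t)|$. The same argument for the reflected pattern gives $e^{-Y/2}g_N(t-jY)\to0$.

*Step 4: Passing to the limit.* On the curves $\Gamma+lh$, $d_N$ is bounded below for $|\eta|\le Y-1$. By (15), for a large fixed $B$, the quantity maximized in (13) is less than $1/2$ on these curves when $B\le|\eta|\le Y-B$. By Step 3, it tends to zero on the part of $\Sigma_N$ where $|\eta|\ge Y-B$.

The maximum is therefore attained in a fixed compact subset of $S$. By (15) and Montel's theorem, a subsequence of $g_N$ converges to some $g\not\equiv0$. For fixed $t$, the contributions to (14) from $|\operatorname{Im}s|\ge\eta_0$ are $O(e^{-Y/2})$. Applying (A3) to the remaining part gives (10). ■

## IV. Sampling With Recurrent Patterns

### A. Windows Below Half of the Nyquist Window

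*Theorem 1: (Recovery)* Fix a recurrent pattern and a length $\ell<\ell_{\rm Nyq}/2$. Then $\ell_N>\ell$ for all sufficiently large $L$. For these $L$, the moments distinguish all streams of at most $K$ Diracs in a given window of length $\ell>0$ if and only if $2K\le N$.

*Proof:* Choose $a$ with $\ell<2a<\pi$. Suppose that for infinitely many $N$ some nonzero $f_N\in\mathcal E_N$ has distinct zeros $t_1,\dots,t_N$ in $[-a,a]$. Use the first $N-1$ as nodes. Along a subsequence, $\lambda_N=N^{-1}\sum_{k<N}\delta_{t_k}$ converges weakly to a probability measure $\lambda$. We construct a curve on which all the $\nu_l$ vanish.

For $0\le\rho\le1$ and $|v|\le1$, define

$$V_\rho(v)=\int\frac1\rho\log\big(1-\rho\operatorname{Re}(ve^{-j\theta})\big)\,d\lambda(\theta),$$

where the integrand is $-\operatorname{Re}(ve^{-j\theta})$ at $\rho=0$. This function is upper semicontinuous in $(\rho,v)$ and concave in $v$. It is finite and continuous where $\operatorname{Re}v\le0$.

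Since $\cos\theta>0$ on $[-a,a]$, moving $v$ to the left strictly increases $V_\rho$ wherever it is finite. Every maximizer thus lies on the closed left half of the unit circle. The set of maximizers is convex, so it is a single point $e^{j\xi(\rho)}$ with $\xi(\rho)\in[-3\pi/2,-\pi/2]$. By uniqueness, $\xi(\rho)$ is continuous.

The inequalities

$$V_\rho(e^{j(\xi+lh)})-V_\rho(e^{j\xi})<0,\qquad 0<l<q,\tag{17}$$

hold on a relatively open subset of $[0,1]\times[-3\pi/2,-\pi/2]$ containing the graph of $\xi(\rho)$. Choose a continuous piecewise linear function $\tilde\xi$ whose graph lies in this set and which equals $\xi(0)$ near $\rho=0$. Put $\gamma(\eta)=\tilde\xi(1/\cosh\eta)$.

Assumption (A1) holds because $\gamma(0)\in[-3\pi/2,-\pi/2]$. The number $m_1=\int e^{-j\theta}d\lambda$ has positive real part, and maximizing $V_0$ gives $m_1e^{j\xi(0)}=-|m_1|$. This is (A2).

By (8), the quantity $\frac2{\rho N}\log|H_N(t+lh)/H_N(t)|$, with $\rho=1/\cosh\eta$, equals the left side of (17) with $\lambda_N$ in place of $\lambda$. On the graph of $\tilde\xi$, the integrand of this difference is upper semicontinuous in $(\rho,\theta)$ and bounded above. Weak convergence and compactness show that the difference is at most $-c$ there for large $N$. Hence $R_l\to0$ uniformly on bounded arcs of $\Gamma$, and (A3) holds with $\nu_l=0$.

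By Lemma 3, a rescaled subsequence of $g_N$ converges uniformly on $[-a,a]$ to a nonzero constant. This contradicts $g_N(t_N)=0$. The last assertion follows from Lemma 1. ■

### B. Windows Above Half of the Nyquist Window

To create an additional zero, we arrange for one of the $\nu_l$ to be nonzero. Write

$$R_l(t)=(-1)^{l(L+1)}\,\tilde c_l\prod_kG_l(t-t_k),\qquad G_l(u)=\frac{\sin\frac{u+lh}2}{\sin\frac u2}.\tag{18}$$

With $\alpha_l=lh/2$,

$$\frac{G_l'}{G_l}(u)=\frac{\sin\alpha_l}{\cos(u+\alpha_l)-\cos\alpha_l}.\tag{19}$$

Fix a curve $\Gamma$, real points $\theta_0,\theta_1\in S$, and a weight $w\in(0,1)$. Place $n$ nodes at $\theta_1$ and the other $N-1-n$ at $\theta_0-\epsilon$, where

$$n=wN+O(\log N),\qquad\epsilon=O(N^{-1}\log N).$$

We compute with these coincident nodes. Before applying Lemma 3, we spread each cluster into distinct equispaced nodes. The spacing is taken below $N^{-2}$, and so small that each $R_l$ changes by less than $1/N$ on $\Gamma\cap\{|\eta|\le N\}$, uniformly over the values of $\epsilon$ in use. This does not affect (A1)–(A3).

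Define

$$U_l(t)=w\log|G_l(t-\theta_1)|+(1-w)\log|G_l(t-\theta_0)|.$$

Call a smooth point $s$ of $\Gamma$ a *contact* if $U_l$ and its gradient vanish at $s$, and the second derivative of $U_l$ along $\Gamma$ is negative there.

*Lemma 4: (Point masses)* Suppose that $U_l<0$ on $\Gamma$ except at finitely many contacts, and that $N^{-1/2}R_l(s)\to z_s$ at each contact $s$. Then (A3) holds for this $l$, with $\nu_l=\sum_s\chi_sz_s\delta_s$. The constants $\chi_s$ are nonzero, do not depend on $n$ or $\epsilon$, and satisfy $\chi_{\bar s}=\overline{\chi_s}$.

*Proof:* On compact arcs without contacts, $R_l$ is exponentially small. Near a contact, write $U_l=\operatorname{Re}\Phi$ with $\Phi$ analytic and $\Phi(s)=\Phi'(s)=0$. Then

$$R_l(t)=R_l(s)\exp\big(N\Phi(t)+O(|t-s|\log N)\big).$$

Parametrize $\Gamma$ near $s$ by the arc length $u/\sqrt N$, and let $e_s$ be the unit tangent at $s$. The exponential is bounded by $Ce^{-cu^2}$. Dominated convergence gives the claim, with

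$$\chi_s=\frac{e_s}{2\pi j}\int_{\mathbb R}\exp\big(\Phi''(s)e_s^2u^2/2\big)\,du\ne0.$$

At $\bar s$ the tangent is $-\overline{e_s}$ and the second derivative is conjugated, which gives the symmetry. ■

To control $z_s$ we use the expansion

$$\prod_kG_l(s-t_k)=G_l(s-\theta_1)^n\,G_l(s-\theta_0)^{N-1-n}\,e^{(1-w)N\epsilon v+o(1)},\qquad v=\frac{G_l'}{G_l}(s-\theta_0).\tag{20}$$

In both constructions below $v$ is real and nonzero. Thus $n$ sets the phase and $\epsilon$ sets the modulus.

*Theorem 2: (Ambiguity)* Fix a recurrent pattern that is not arithmetic and a length $\ell>\ell_{\rm Nyq}/2$. Then $\ell_N<\ell$ for all sufficiently large $L$. If in addition $N$ is even, every window of length $\ell$ contains two different streams of at most $N/2$ Diracs with the same moments. Together with Theorem 1,

$$\lim_{L\to\infty}\ell_N=\tfrac12\,\ell_{\rm Nyq}.$$

*Proof:* Suppose that $\ell_N\ge\ell>\pi$ for infinitely many $N$, and consider only these $N$. We obtain a contradiction by finding a real zero of $g_N$ between the two clusters. The assertion about streams then follows from Lemma 1. Since $|c_l|=|c_{q-l}|$, there are two cases.

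**Case 1: $c_m\ne0$ for some $m<q/2$.** Choose such an $m$, with $\tilde c_m$ nonreal if possible. Write $\tilde c_m=|c_m|e^{j\vartheta}$.

*The curve.* Choose $b>0$ with $\cos\alpha_{m+1}<b<\cos\alpha_m$, and set

$$\theta_0=0,\qquad\theta_1=\pi,\qquad w=\frac{1+b}2,\qquad\gamma(\eta)=-\arccos\min(1,b\cosh\eta).$$

Then (A1) holds, and (A2) holds with $\gamma_\infty=0$ and $\mu=b$. By (8),

$$2U_l(t)=Q(\cos(\xi+lh))-Q(\cos\xi),\qquad Q(u)=w\log(\cosh\eta+u)+(1-w)\log(\cosh\eta-u).$$

The function $Q$ is strictly concave on $[-1,1]$, with its maximum at $\cos\gamma(\eta)$. Hence $U_l\le0$ on $\Gamma$, with equality only where $\xi=-\alpha_l$. This happens only for $l\le m$, at the two points $-\alpha_l\pm j\eta_l$ given by $b\cosh\eta_l=\cos\alpha_l$, $\eta_l>0$.

These points are contacts. Indeed, if $U_l=\operatorname{Re}\Phi$ locally, then (19) gives

$$\Phi'(t)=\sin\alpha_l\,\frac{\cos\alpha_l-b\cos(t+\alpha_l)}{\cos^2(t+\alpha_l)-\cos^2\alpha_l}.$$

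At the upper point, $\Phi'=0$ and $\Phi''$ is a positive multiple of $j$. Since $\gamma'(\eta_l)>0$, we get $\operatorname{Re}[\Phi''\cdot(\gamma'+j)^2]<0$. The lower point follows by symmetry.

*The masses.* At $s=-\alpha_l+j\eta_l$, both $G_l(s)$ and $G_l(s-\pi)$ are unimodular, and

$$\frac{G_l(s-\pi)}{G_l(s)}=\frac{j\sinh\eta_l-\sin\alpha_l}{j\sinh\eta_l+\sin\alpha_l},\qquad v_l=\frac{G_l'}{G_l}(s)=\frac b{1-b}\tan\alpha_l.$$

For $l=m$ the first ratio depends injectively on $b$. Fix $b$ so that it is not a root of unity. Put $\alpha=\alpha_m$ and $s_\pm=-\alpha\pm j\eta_m$.

Let $X\ne0$ be a complex number to be chosen below, and let $\varrho\in[1/2,2]$. The powers of the ratio are dense in the unit circle. We can therefore choose $n$, with $|n-wN|\le\log N$, so that the phase of

$$(-1)^{m(L+1)}\chi_{s_+}G_m(s_+-\pi)^n\,G_m(s_+)^{N-1-n}$$

tends to that of $X$. Define $\epsilon$ by

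$$|c_m\chi_{s_+}|\,e^{(1-w)N\epsilon v_m}=\varrho|X|\sqrt N.$$

For $l<m$ we have $0<v_l<v_m$, so $R_l=o(\sqrt N)$ at its contacts. By (18), (20) and Lemma 4, $\nu_l=0$ for $l\ne m$, and

$$\nu_m=X_+\delta_{s_+}+X_-\delta_{s_-},\qquad X_+=\varrho e^{j\vartheta}X,\quad X_-=\varrho e^{j\vartheta}\bar X.$$

The same holds if $\varrho$ is replaced by a sequence converging to $\varrho$.

*The limit.* Equation (10) now reads

$$g(t)=A+B_+\kappa(t-s_+)+B_-\kappa(t-s_-),\qquad B_\pm=X_\pm\,g(s_\pm+2\alpha).$$

These are two linear equations for $(A,B_+,B_-)$. Border their coefficient matrix with the row $(1,\kappa(t-s_+),\kappa(t-s_-))$. Row reduction turns the resulting determinant into $D_\varrho(t)=\det(\boldsymbol I-[X_\sigma k_{\sigma\sigma'}])$, where $\sigma,\sigma'\in\{+,-\}$ and

$$k_{\sigma\sigma'}=\kappa(s_\sigma+2\alpha-s_{\sigma'})-\kappa(t-s_{\sigma'})=\frac{\sin\frac{t-s_\sigma-2\alpha}2}{2\sin\frac{s_\sigma+2\alpha-s_{\sigma'}}2\,\sin\frac{t-s_{\sigma'}}2}.$$

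If $D_\varrho\not\equiv0$, the two equations are independent, and $g$ is a nonzero multiple of $D_\varrho$. With $Z(t)=Xk_{++}$ and $Z^\sharp(t)=\overline{Z(\bar t)}$, expansion gives

$$D_\varrho=1-\varrho e^{j\vartheta}(Z+Z^\sharp)+\varrho^2e^{2j\vartheta}\Lambda ZZ^\sharp,\qquad\Lambda=\frac{\sinh^2\eta_m}{\sin^2\alpha+\sinh^2\eta_m}\in(0,1).$$

The function $Z'/Z$ does not depend on $X$. It has poles in the upper half plane and none in the lower one, so it cannot be real on a real interval. Choose $t_0\in(0,\pi)$ at which $u=(Z'/Z)(t_0)$ is nonreal. Now choose $X$ so that

$$Z(t_0)=\cos\vartheta+j\zeta,\qquad\zeta=\sqrt{1/\Lambda-\cos^2\vartheta}>0.$$

At $(\varrho,t)=(1,t_0)$ we then have

$$D=0,\qquad\partial_tD=2e^{j\vartheta}(\zeta\operatorname{Im}u+j\sin\vartheta\operatorname{Re}u)\ne0,\qquad\partial_\varrho D=2je^{j\vartheta}\sin\vartheta.\tag{21}$$

*A real zero when $\sin\vartheta=0$.* By the choice of $m$, all the $\tilde c_l$ are real, so (6) is an antilinear involution of $\mathcal E_N$. Take $\varrho=1$ and choose a nonzero $f_N$ that vanishes at the nodes and is fixed by (6). The zeros of $g_N$ are then symmetric about the real axis. By Lemma 3 and Hurwitz's theorem, along a subsequence $g_N$ has exactly one zero in a small disc centered at $t_0$. By symmetry this zero is real.

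*A real zero when $\sin\vartheta\ne0$.* By (21), the zero $t(\varrho)$ of $D_\varrho$ near $t_0$ has a nonreal derivative at $\varrho=1$. Choose a small closed disc centered at $t_0$ and an interval $[\varrho_-,\varrho_+]$ around $1$ with two properties: $t(\varrho)$ is interior to the disc and is the only zero of $D_\varrho$ in it, and $t(\varrho_-)$ and $t(\varrho_+)$ lie on opposite sides of the real axis.

Since $\ell_N\ge\ell$, the $N-1$ vanishing conditions are independent for large $N$. Their cofactors define a nonzero $f_N$ that depends continuously on $\varrho$. Apply Lemma 3 and Hurwitz's theorem along arbitrary convergent sequences $\varrho_N$. It follows that, for large $N$ and every $\varrho\in[\varrho_-,\varrho_+]$, $g_N$ has exactly one zero in the disc, and that this zero tends to $t(\varrho)$ uniformly. The zero depends continuously on $\varrho$, so it is real for some $\varrho$.

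In both situations $f_N$ has $N$ distinct zeros in an interval of length $\pi+o(1)$. This contradicts $\ell_N\ge\ell$.

**Case 2: only $c_m$ with $m=q/2$ is nonzero.** Here $\tilde c_m$ is real and $G_m(u)=\cot(u/2)$. Choose $a$ with $\pi/2<a<\min(\ell/2,3\pi/4)$, and set $\theta_0=-a$, $\theta_1=a$. With $\rho=1/\cosh\eta$,

$$U_m(t)=w\operatorname{artanh}\big(\rho\cos(\xi-a)\big)+(1-w)\operatorname{artanh}\big(\rho\cos(\xi+a)\big).$$

On the real interval $(a-2\pi,-a)$ the two cosines have positive sum, and $U_m\to+\infty$ at both ends. The minimum of $U_m$ on this interval is continuous in $w\in(0,1)$. It is positive for $w=1/2$, and it is negative for $w$ near $1$ because $\cos2a<0$. Fix $w$ so that the minimum is zero, and let it be attained at $s$.

At $s$ the cosines take values $u_+>0>u_-$ with $u_+>|u_-|$. Denote their weights by $w_\pm$. On the vertical line through $s$ we have $U_m=F(\rho)$, where $F(0)=F(1)=0$ and

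$$F'(\rho)=\frac{w_+u_+}{1-\rho^2u_+^2}-\frac{w_-|u_-|}{1-\rho^2u_-^2}.$$

The ratio of the first fraction to the second is strictly increasing. Hence $F'(0)<0<F'(1)$ and $F<0$ on $(0,1)$.

As $\rho\to0$, $U_m/\rho$ tends uniformly to $\operatorname{Re}(m_1e^{j\xi})$, where $m_1=we^{-ja}+(1-w)e^{ja}$. This limit is negative at $\xi=s$. It stays negative between $s$ and the nearest $\gamma_\infty$ for which $m_1e^{j\gamma_\infty}=-|m_1|$. Let $\Gamma$ follow the vertical line through $s$ up to a large height, move linearly to $\xi=\gamma_\infty$, and continue vertically, symmetrically in both half planes. Then (A1) and (A2) hold, and $U_m<0$ on $\Gamma$ except at the contact $s$.

In (20) we have $G_m(s-a)>0>G_m(s+a)$ and $v=-1/\sin(s+a)$. For $n=wN+O(1)$, the product of the first two factors has modulus $e^{O(1)}$, since $U_m(s)=0$. The constant $\chi_s$ is real. By choosing the parity of $n$ and then $\epsilon$, we obtain $\nu_m=X\delta_s$ for any prescribed real $X\ne0$.

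Since $\kappa(\pi)=0$, (10) gives $g(t)=A\,(1+X\kappa(t-s))$ with $A\ne0$. Choose $t_0\in(-a,a)$ different from $s+\pi$, and put $X=-1/\kappa(t_0-s)$. Then $g$ has a simple zero at $t_0$. As in Case 1, taking $f_N$ fixed by (6) gives a real zero of $g_N$ near $t_0$. Thus $f_N$ has $N$ distinct zeros in an interval of length $2a+o(1)<\ell$, a contradiction. ■

### C. Consequences for Sampling

*Corollary 1: (Common order)* Fix $P\ge1$, and consider the moments of orders $0,\dots,P$ at $L+1$ equispaced frequencies. Let the Diracs lie in a given window of $\theta>0$ periods.

1. If $\theta<(P+1)/2$ and $L$ is large enough, the moments distinguish all streams of at most $K$ Diracs exactly when $2K\le(L+1)(P+1)$.
2. If $\theta>(P+1)/2$ and $L$ is large enough, they fail to do so when $2K=(L+1)(P+1)$.

*Proof:* Apply Theorems 1 and 2 to $P+1$ equal offsets. ■

In particular, first-order moments asymptotically add no range at the minimal number of measurements, and each further order adds half a period. The recovery statement applies to the samples of any finite-support kernel satisfying these Strang-Fix conditions. The negative statements concern only the moments, since the samples may carry more information.

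*Corollary 2: (Rank condition)* Fix an integer $d\ge1$. Consider the matrix $\boldsymbol B$ of [3, Th. 1] for $L+1$ equispaced frequencies of common order $P=K+d$, with locations in a window of $\theta$ periods. If $\theta<(d+1)/2$ and $L$ is large enough, then $\boldsymbol B$ has full column rank for all $K\le(L+1)(d+1)$ and all distinct locations. If $\theta>(d+1)/2$, $L$ is large enough, and $K=(L+1)(d+1)$, then $\boldsymbol B$ is singular for some distinct locations.

*Proof:* The entries of $\boldsymbol B$ are $t_i^pe^{-j\omega_kt_i}$ with $0\le p\le d$ and $0\le k\le L$. Apply Theorems 1 and 2 to $d+1$ equal offsets. ■

*Example - Interleaved sampling:* Exchange the roles of time and frequency. Consider a sum of $K$ complex sinusoids in a known band of width $B$, sampled at $2K$ consecutive instants by two interleaved converters with total rate $F$. With exact interleaving, $F>B$ guarantees uniqueness. Now delay one converter by a known nonzero fraction of the sampling interval, however small. For large $K$, uniqueness holds for all such signals if $F>2B$, and fails for some if $F<2B$.

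*Example - Two frequencies:* The hypothesis that $L$ is large cannot be dropped. For the frequencies $\pm1/2$ of order $P$, the space $\mathcal E_N$ contains $t^{P+1/2}J_{P+1/2}(t/2)$, where $J$ is the Bessel function. This function has a zero of order $N-1$ at the origin and changes sign at $t=(2+o(1))P$ as $P\to\infty$. Splitting the multiple zero shows that $\ell_N$ is at most $(1+o(1))P/\pi$ periods, which is less than $(P+1)/2$ for large $P$.

## V. Conclusion

We determined the asymptotic window on which $2K$ modulated moments identify all streams of $K$ Diracs, for every fixed recurrent pattern of frequencies and orders. It is the Nyquist window for the arithmetic pattern and half of that window for all others. The proof does not give an explicit value of $L$ beyond which the conclusions hold, and it does not provide noise bounds or an efficient reconstruction algorithm. It also leaves open how many Diracs can be identified on windows between one half and the whole of the Nyquist window.
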